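# Learning Preferential Attachment Graphs When the Oldest Nodes Are Latent: A Sample-Complexity Plateau and a Low-Degree Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear diffusion over a Bollobás-Riordan graph with $N$ nodes is known to reveal the subgraph of the probed nodes after slightly more than $N\log N$ samples. This work asks how much more the same signals can reveal. We consider a stationary Gaussian autoregression with a Laplacian combination matrix, where the probed nodes are the youngest fixed fraction of the network. First, learning reaches a plateau. The probed block of the combination matrix can be recovered exactly at the known rate. Given that block, even $N^{3/2-\varepsilon}$ samples leave the posterior mean of every bounded property of the graph asymptotically unchanged. Second, the exponent $3/2$ is exact: finding the largest set of probed nodes with a common latent neighbor has sample complexity of order $N^{3/2}\log N$. Third, for polynomial estimators of degree at most $N^{\varepsilon/5}$, the plateau in mean-square error extends to $N^{2-\varepsilon}$ samples. A polynomial-time algorithm finds that set with slightly more than $N^2\log N$ samples.**

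***Index Terms*—Graph learning, latent nodes, preferential attachment, lower bounds, low-degree polynomials, sparse principal component analysis.**

## I. INTRODUCTION

Signals that diffuse over a network carry information about its topology. When only some nodes are probed, one usually tries to reconstruct the edges among them, and the latent nodes are treated as a disturbance. Yet the latent part may contain the most influential nodes. For example, one may wish to know which of the monitored agents listen to the same unmonitored hub.

Recovery of the probed subgraph was studied for Erdős-Rényi graphs in [2], [3]. Cirillo, Matta, and Sayed [1] extended the theory to Bollobás-Riordan preferential attachment graphs with a Laplacian combination matrix. They showed that a regularized Granger estimator recovers the probed subgraph from $\omega_N N\log N$ samples, for any $\omega_N\to\infty$.

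Less is known about the latent part. Conditions for identifying latent paths in autoregressive models appear in [4]. For symmetric dynamics, Vu, Lokhov, and Vuffray [5] estimate the probed blocks of the powers of the system matrix entry by entry, and deduce the couplings through latent nodes. In the model of [1] these couplings have order $1/N$, and the entrywise guarantee of [5] needs order $N^2\log N$ samples to resolve them. Converse results for network inference, such as [6], [7], concern edges between observed nodes.

In this work we determine how far the guarantee of [1] can be extended beyond the probed subgraph. We keep the model of [1] and probe its youngest $\lfloor\xi N\rfloor$ nodes. This choice is covered by the results of [1], and it hides all the hubs. We call the set of probed neighbors of a latent node its *audience*. The contributions are the following.

First, no extension is possible at a comparable cost. Between $\omega_NN\log N$ and $N^{3/2-\varepsilon}$ samples, the data are as useful for estimating any bounded graph property as the probed block of the combination matrix, and no more (Theorem 1). Second, low-degree polynomials cannot improve on that block even with $N^{2-\varepsilon}$ samples (Theorem 2). Third, the sample complexity of recovering audiences of polynomial size $K$ has order $N^2\log N/K$ (Theorems 3 and 4). The largest audiences have size of order $\sqrt N$, which shows that the exponent $3/2$ is exact.

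These results rest on an analogy with sparse principal component analysis (PCA), whose statistical and computational limits were studied in [8], [9], [10]. A latent hub adds a weak spike to the covariance of its audience. The theorems on sparse PCA do not apply directly, because here the samples are dependent, order $N$ spikes overlap, and their supports are coupled by the attachment process.

We borrow several tools. The search over small seeds comes from [10], the low-degree estimation framework from [11], and the Hermite analysis of covariance models from [12]. We pass from a testing bound to an estimation bound by hypercontractivity. See [13] for other uses of that inequality in low-degree analysis, and [14] for a conditional passage from testing to estimation.

*Notation.* For a matrix $X$, the submatrix with rows in $\mathcal S$ and columns in $\mathcal H$ is $X_{\mathcal{SH}}$, and $X_{\mathcal S}=X_{\mathcal{SS}}$. The spectral (or Euclidean), Frobenius, and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$, and $\langle X,X'\rangle=\operatorname{tr}X^\top X'$. The indicator vector of a set $\mathcal V$ is $1_{\mathcal V}$. Positive constants $c,C$ depend only on the model parameters and may change between occurrences. We write $f\lesssim g$ if $f\le(\log N)^Cg$ for large $N$, uniformly in all other indices. The symbol $\omega_N$ denotes any positive diverging sequence, and "w.h.p." means with probability tending to one as $N\to\infty$.

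## II. GRAPH LEARNING WITH LATENT HUBS

Let $\mathcal G$ be the simple Bollobás-Riordan graph with $N$ nodes and parameter $\eta\ge1$, described in Sec. III. Its adjacency matrix is $G$, its Laplacian is $L$, its degrees are $d_k$, and its maximal degree is $\mu_{\mathcal G}$. The signals obey
$$
y_i=Ay_{i-1}+x_i,\qquad A=\rho I-aL,\qquad a\triangleq\frac{\rho\lambda}{1+\mu_{\mathcal G}}, \tag{1}
$$
where $0<\rho<1$ and $0<\lambda\le1$. The matrix $A$ is symmetric and nonnegative, with row sums $\rho$. The inputs $x_i$ are independent standard Gaussian vectors, independent of the graph construction. Given the graph, the process is stationary. These are the assumptions of [1, Th. 3].

### A. Partial Observability

Fix $\xi\in(0,1)$ and let $n=N-\lfloor\xi N\rfloor$. Nodes are numbered in order of arrival, and the latent and probed sets are
$$
\mathcal H=\{1,\dots,n\},\qquad \mathcal S=\{n+1,\dots,N\}. \tag{2}
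$$
The parameters $\eta,\rho,\lambda,\xi$ are fixed and known. The learner observes the vector $Y$ that stacks the probed signals at times $1,\dots,T$.

*Definition 1 (Audiences and Graph Properties):* Let $B=G_{\mathcal{SH}}$, with columns $b_h$. The *audience* $\mathcal U_h$ of a latent node $h$ is the support of $b_h$. Its size is $u_h$, and $u=(u_h)_{h\in\mathcal H}$. A *graph property* $\theta$ is any real function of the labeled graph $\mathcal G$, possibly depending on $N$. □

### B. Audience Estimator

The lag-$m$ covariance of (1) is $R_m=A^m(I-A^2)^{-1}$. Hence $R_m-R_{m+2}=A^m$, an identity exploited in [15], [5]. Setting $P_m\triangleq[A^m]_{\mathcal S}$, we have
$$
P_1=A_{\mathcal S},\qquad P_2=A_{\mathcal S}^2+a^2M,\qquad M\triangleq BB^\top. \tag{3}
$$
Let $\widehat R_m=(T-m)^{-1}\sum_{i=m+1}^T[y_iy_{i-m}^\top]_{\mathcal S}$, and let $\widehat P_m$ be the symmetric part of $\widehat R_m-\widehat R_{m+2}$. Given integers $q\le K$, the *audience estimator* performs four steps.

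1. Declare an edge wherever an off-diagonal entry of $\widehat P_1$ exceeds half of the largest one. Let $\tilde a$ be the average of these entries. Round $\rho\lambda/\tilde a$ to the nearest integer to estimate $1+\mu_{\mathcal G}$, and obtain $\hat a$ from (1). Round $(\rho-[\widehat P_1]_{kk})/\hat a$ to estimate $d_k$. Assemble $\widehat A_{\mathcal S}$ from these values.
2. Set $\widehat M=\hat a^{-2}(\widehat P_2-\widehat A_{\mathcal S}^2)$.
3. For each *seed* $\mathcal V_0\subseteq\mathcal S$ of size $q$, form the candidate $\mathcal V=\{k:[\widehat M1_{\mathcal V_0}]_k\ge q/2\}$.
4. Output the distinct candidates that satisfy
$$
|\mathcal V|\ge K,\qquad \big\|\widehat M1_{\mathcal V}-|\mathcal V|\,1_{\mathcal V}\big\|_{\max}\le\frac{|\mathcal V|}{10\eta}. \tag{4}
$$

The procedure takes $O(TN^2+N^{q+3})$ arithmetic operations.

## III. BOLLOBÁS-RIORDAN MODEL

Each node owns $\eta$ *slots*, which are filled in order. Slot $t$, with $\eta(k-1)<t\le\eta k$, belongs to node $k$. It creates an edge to a target $j\le k$ with probability
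$$
\frac{(\text{current multigraph degree of }j)+\mathbb I(j=k)}{2t-1}, \tag{5}
$$
where loops count twice in the degree [16]. Deleting loops and merging parallel edges gives $\mathcal G$. In particular, each probed node belongs to at most $\eta$ audiences.

Let $\mu_{\mathcal M}(N)$ be the maximal degree of the multigraph on $N$ nodes. There is a random variable $\mu\in(0,\infty)$ such that [17, Th. 8.14], [1, Lemma 2]
$$
\mu_{\mathcal M}(N)/\sqrt N\to\mu\ \text{ a.s.},\qquad \mu_{\mathcal G}/\sqrt N\to\mu\ \text{ in probability}. \tag{6}
$$

### A. Side Information

To prove lower bounds, we disclose most of the graph to the learner. Call a probed node *exceptional* if two of its slots have the same latent target, and *regular* otherwise. Call a slot *free* if it belongs to a regular probed node and its target is latent.

*Definition 2 (Side Information):* The variable $\mathcal I$ lists the slots that are not free, together with their targets, and the number of free slots pointing to each latent node. □

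Thus $\mathcal I$ determines $G_{\mathcal S}$, $G_{\mathcal H}$, all degrees, $u$, $a$, and $A_{\mathcal S}$. Only the regular rows of $B$ remain unknown.

*Lemma 1 (Conditional Uniformity):* Given $\mathcal I$, the regular rows of $B$ form a uniformly distributed binary matrix with prescribed row and column sums.

*Lemma 2 (Prescribed Entries):* Let $X$ be uniform among the binary matrices with given row sums, all at most $\eta$, and given column sums $c_j$ of total $m$. If a set of cells $\mathcal F$ satisfies $|\mathcal F|+2\eta\max_jc_j\le m/2$, then
$$
\mathbb P[X=1\text{ on }\mathcal F]\le\prod_{(k,j)\in\mathcal F}\frac{2\eta c_j}{m}. \tag{7}
$$

*Proofs:* See Appendix A. ■

### B. Typical Graphs

Let $\Lambda=\log^6N$. We call $\mathcal I$ *typical* if the following hold, for a small constant $c$:

- (T1) $\max_hu_h\ge\sqrt N/\Lambda$, and $d_j\le\Lambda\sqrt{N/j}$ for all $j$.
- (T2) At most $\Lambda$ nodes are exceptional.
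- (T3) The probed subgraph has at least $cN$ edges, and at least $cN$ free slots point to $(n/2,n]$.
- (T4) $u^\top G_{\mathcal H}u\le\Lambda N$.

*Lemma 3 (Typicality):* W.h.p., $\mathcal I$ is typical and
$$
|\mathcal U_h\cap\mathcal U_j|\le\Lambda\quad\text{for all }h\ne j. \tag{8}
$$
Moreover, $\max_hu_h/\sqrt N$ is bounded away from zero and infinity in probability.

*Proof:* See Appendix A. ■

## IV. THE PLATEAU AND THE SAMPLE COMPLEXITY OF LATENT HUBS

All statements in this section refer to model (1) with the probed set (2).

*Theorem 1 (Learning Plateau):* Fix $\varepsilon\in(0,1/2)$.

i) If $T\ge\omega_NN\log N$, then $\hat a=a$ and $\widehat A_{\mathcal S}=A_{\mathcal S}$ w.h.p.

ii) If $T\le N^{3/2-\varepsilon}$, then
$$
\sup_\theta\ \mathbb E\,\Big|\mathbb E[\theta\mid Y,A_{\mathcal S}]-\mathbb E[\theta\mid A_{\mathcal S}]\Big|\to0, \tag{9}
$$
where the supremum runs over all graph properties with values in $[0,1]$.

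iii) If both conditions hold, then (9) also holds with $\mathbb E[\theta\mid Y]$ in place of $\mathbb E[\theta\mid Y,A_{\mathcal S}]$.

*Proof:* See Appendix D. ■

Part i) is a mild refinement of [1, Th. 3], and the main content is part ii). It says that a learner who knows $A_{\mathcal S}$ can discard the data. Doing so costs a vanishing amount in the error probability of any yes/no question about the network. The next theorem shows that low-degree polynomials stay on this plateau much longer.

*Theorem 2 (Longer Plateau for Low-Degree Estimators):* Fix $\varepsilon\in(0,1)$ and let $T\le N^{2-\varepsilon}$. Let $f$ be a polynomial in $Y$ of degree at most $N^{\varepsilon/5}$.

i) If the coefficients of $f$ are arbitrary functions of $A_{\mathcal S}$, and $\theta$ is a graph property with values in $[0,1]$, then
$$
\mathbb E\,(f(Y)-\theta)^2\ge\mathbb E\operatorname{Var}(\theta\mid A_{\mathcal S})-o(1). \tag{10}
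$$

ii) If the coefficients are arbitrary functions of $\mathcal I$, then for every typical $\mathcal I$ and every graph property $\theta$,
$$
\mathbb E\big[(f(Y)-\theta)^2\mid\mathcal I\big]\ge(1-o(1))\operatorname{Var}(\theta\mid\mathcal I). \tag{11}
$$

The $o(1)$ terms are uniform in $f$, $\theta$, and $\mathcal I$.

*Proof:* See Appendix E. ■

Since (11) is multiplicative, it is informative also for rare events. We now identify what becomes learnable when the plateau ends.

*Theorem 3 (Recovery of Audiences):* Fix $\beta>0$. Let the integers $q,K$ satisfy $4\eta\le q\le K$ and $N^\beta\le K\le N$. If
$$
T\ge\omega_N\frac{N^2\log N}{q}, \tag{12}
$$
then w.h.p. the audience estimator outputs exactly the audiences of size at least $K$.

*Proof:* See Appendix F. ■

The choice $q=4\eta$ runs in polynomial time with $\omega_NN^2\log N$ samples. The choice $q=K$ needs only $\omega_NN^2\log N/K$ samples. This last order cannot be improved, even if we ask for a rough approximation of a single audience and allow $N$ guesses.

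*Theorem 4 (Matching Converse):* Fix $\beta,\delta\in(0,1)$, and let $K\ge N^\beta$ and
$$
T\le\frac{N^2\log N}{\omega_NK}. \tag{13}
$$
Consider any estimator that maps $(Y,\mathcal I)$ to a list of at most $N$ subsets of $\mathcal S$. Then w.h.p.
$$
|\mathcal V\cap\mathcal U_h|<\delta\,|\mathcal V\cup\mathcal U_h| \tag{14}
$$
for every listed $\mathcal V$ and every $h\in\mathcal H$ with $N^\beta\le u_h\le K$.

*Proof:* See Appendix G. ■

The exponents have an informal explanation. A common latent neighbor changes a covariance entry by about $a^2\approx1/N$, so each entry has a signal-to-noise ratio of about $T/N^2$. An audience of size $K$ affects $K^2$ entries and has entropy of order $K\log N$. Balancing these quantities gives $N^2\log N/K$. A spectral method, instead, needs $K^2T/N^2$ to exceed the dimension $N$. Since $K$ is at most of order $\sqrt N$, it needs $T$ of order $N^2$. The hubs of a Bollobás-Riordan graph are therefore just too small for spectral methods to improve on the exponent of entrywise estimation.

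## V. ILLUSTRATIVE EXAMPLES

### A. The Largest Audience

Let $\mathcal U^\star$ be the largest audience, with ties broken by a fixed order on subsets of $\mathcal S$. By Lemma 3, its size has order $\sqrt N$.

Apply Theorem 3 with $q=K=\lceil\sqrt{N/\omega_N}\rceil$, where we may assume $\omega_N\le\log N$. It shows that $\omega_NN^{3/2}\log N$ samples recover $\mathcal U^\star$ exactly w.h.p. Theorem 4 with $K=\sqrt{\omega_NN}$ shows that $N^{3/2}\log N/\omega_N$ samples do not achieve any fixed positive overlap. The sample complexity therefore has order $N^{3/2}\log N$.

This cost is due to the hub being latent. By (T1), the hub is among the first $\Lambda^4$ nodes. If those were probed too, $\omega_NN\log N$ samples would suffice by [1, Th. 3].

### B. The Exponent $3/2$ Is Exact

For typical $\mathcal I$, Lemmas 1 and 2 show that two given regular nodes share a latent neighbor with conditional probability at most
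$$
\sum_h(Cu_h/N)^2\lesssim1/N. \tag{15}
$$
Hence $\max_{\mathcal V}\mathbb P[\mathcal U^\star=\mathcal V\mid\mathcal I]=o(1)$. Label the subsets of $\mathcal S$ by independent fair bits, and let $\theta$ be the label of $\mathcal U^\star$. Averaged over the labelings, $\mathbb E\operatorname{Var}(\theta\mid\mathcal I)$ tends to $1/4$. The same then holds for some deterministic sequence of labelings, and it implies $\mathbb E\operatorname{Var}(\theta\mid A_{\mathcal S})\to1/4$.

By Theorem 1, no estimator guesses this bit asymptotically better than chance from $N^{3/2-\varepsilon}$ samples. By the previous example, $\omega_NN^{3/2}\log N$ samples determine it w.h.p. By Theorem 2, low-degree polynomials still have mean-square error at least $1/4-o(1)$ with $N^{2-\varepsilon}$ samples.

### C. The Exponent $2$ Is Exact

Fix a typical $\mathcal I$. For $k\ne\ell$, let $\theta_{k\ell}=\min\{M_{k\ell},1\}$, which indicates a common latent neighbor. By Lemma 2, its conditional mean is $o(1)$ unless both nodes are exceptional. By (T1) and (T2), those pairs form a vanishing part of $\sum_{k\ne\ell}\theta_{k\ell}$. Summing (11) shows that, for $T\le N^{2-\varepsilon}$, low-degree polynomials asymptotically do no better in total squared error than the all-zero guess.

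Now let $T\ge N^{2+\varepsilon}$. When computed with the true $a$ and $A_{\mathcal S}$, the entry $\widehat M_{k\ell}$ is quadratic in $Y$. By Lemma 8 and (27), each fixed $L^p$ norm of its error is $\lesssim N^{-\varepsilon/2}$. Fix an integer $r>2/\varepsilon$ and a polynomial $\phi$ such that $\phi-\min\{i,1\}$ vanishes to order $r$ at each $i\in\{0,\dots,\eta\}$. The constant-degree estimators $\phi(\widehat M_{k\ell})$ then have total mean-square error at most $N^{2-\varepsilon r+o(1)}$, which vanishes. So the exponent $2$ in Theorem 2 ii) cannot be increased.

## VI. CONCLUSION

When the youngest nodes of a Bollobás-Riordan graph are probed, the guarantee of [1] captures essentially everything that almost-linear sample sizes allow. Estimates of bounded graph properties do not improve further until $N^{3/2-o(1)}$ samples. The audiences of the largest latent hubs emerge at order $N^{3/2}\log N$, while low-degree polynomials need $N^{2-o(1)}$ samples.

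Some questions remain open. Theorem 2 is unconditional, but it concerns polynomials and does not rule out all polynomial-time algorithms. A reduction from planted clique would give further evidence of hardness. Also, for $T=N^{2-\varepsilon}$ with $\varepsilon<1/2$, Theorem 3 finds the largest audience in time $\exp(N^{\varepsilon+o(1)})$. This suggests that the degree $N^{\varepsilon/5}$ can be raised to $N^{\varepsilon-o(1)}$, which we have not proved.

Finally, our proofs use the probed set (2), and the choice of this set matters. For example, if $\mathcal S=\{2,\dots,\lfloor\xi N\rfloor\}$, a probed node with fewer than $\eta$ older probed neighbors must be adjacent to node 1, unless it created a loop or a parallel edge. We expect the exponents found here to persist for a uniformly random probed set.

## APPENDICES

Appendix A treats the random graph, Appendix B the covariance of the observations, and Appendix C two facts on Gaussian measures. Appendices D–G prove Theorems 1–4. Throughout, $N$ is sufficiently large.

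## APPENDIX A: RESULTS ON BOLLOBÁS-RIORDAN GRAPHS

*Proof of Lemma 1:* The probability of a history is a product of the fractions (5), whose denominators are deterministic. Change the targets of the free slots while preserving $\mathcal I$. The first $n$ nodes are built as before, and the degrees of the probed nodes evolve as before. It remains to consider the slots of probed nodes that point to a latent node $h$. Their numerators are consecutive integers starting from the degree of $h$ at time $n$, and their number is fixed by $\mathcal I$.

All histories compatible with $\mathcal I$ are thus equally likely. Each admissible matrix arises from the same number of histories, obtained by permuting the free slots within each node. ■

*Proof of Lemma 2:* We use a switching argument in the manner of McKay [18]. Fix $(k,j)\in\mathcal F$ and a matrix equal to 1 on $\mathcal F$. At least $m-|\mathcal F|-2\eta\max_ic_i\ge m/2$ cells $(k',j')\notin\mathcal F$ satisfy $X_{k'j'}=1$ and $X_{kj'}=X_{k'j}=0$. For any of them, move the ones at $(k,j),(k',j')$ to $(k,j'),(k',j)$.

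The result has the same margins and equals 1 on $\mathcal F\setminus\{(k,j)\}$. It is obtained in at most $\eta c_j$ ways. Hence the probability for $\mathcal F$ is at most $2\eta c_j/m$ times the probability for $\mathcal F\setminus\{(k,j)\}$, and induction gives (7). ■

*Proof of Lemma 3:* We begin with the classical rising-factorial martingale [19]. If node $j$ has current multigraph degree $g$, then $g(g+1)\cdots(g+p-1)$ is multiplied in conditional mean by $1+p/(2t-1)$ at each slot $t>\eta j$. Initially $g\le2\eta$, and $1/(2t-1)\le\frac12\log\frac t{t-1}$. Thus $\mathbb E g^p\le(2\eta+p)^p(k/j)^{p/2}$ when node $k$ is complete.

Take $p=\lceil3\log N\rceil$. By Markov's inequality and a union bound, the event $\mathcal E$ that these degrees are at most $C\sqrt{k/j}\,\log N$ for all $j\le k\le N$ holds w.h.p.

On $\mathcal E$, the same bound holds just before each slot of node $k$, where it is a condition on the past. Successive conditioning in (5) therefore gives, for distinct slots owned by nodes $k_i$ and for targets $j_i<k_i$,
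$$
\mathbb P[\mathcal E,\ \text{the $i$-th slot points to }j_i\text{ for all }i]\le\prod_i\frac{C\log N}{\sqrt{j_ik_i}}. \tag{16}
$$
This has three consequences.

- The expected number of exceptional nodes on $\mathcal E$ is at most $C\log^2N\sum_{k\in\mathcal S}\sum_j(jk)^{-1}=O(\log^3N)$. This gives (T2).
- On $\mathcal E$ we have $u^\top G_{\mathcal H}u\le CN\log^2N\sum_{j<k}G_{jk}(jk)^{-1/2}$, whose expectation on $\mathcal E$ is $O(N\log^5N)$. This gives (T4).
- For $h\ne j$, we have $\mathbb P[\mathcal E,\,|\mathcal U_h\cap\mathcal U_j|\ge p]\le(C\log^2N)^p/p!$. Taking $p=\lceil\Lambda\rceil$ and summing over pairs gives (8).

A slot points to any given older node with conditional probability at least $1/(2N)$. So the first slot of each probed node lands in $(n/2,n]$ with conditional probability bounded away from zero. Likewise, the first slot of each node in the younger half of $\mathcal S$ lands in the older half with such a probability. Binomial domination and (T2) give (T3).

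Finally, by $\mathcal E$ and (6), a node of maximal multigraph degree is latent w.h.p. Its audience has size at least $\mu_{\mathcal M}(N)-\mu_{\mathcal M}(n)-\eta\Lambda$. After division by $\sqrt N$, this converges to $(1-\sqrt{1-\xi})\mu>0$. Together with $u_h\le\mu_{\mathcal G}$, this proves the last claim and completes (T1). ■

## APPENDIX B: COVARIANCE OF THE PROBED SIGNALS

Fix a typical $\mathcal I$. Let $\Sigma$ be the covariance of $Y$ given the graph. Define the matrix $W$ by
$$
W_{k\ell}=M_{k\ell}\quad(k\ne\ell),\qquad W_{kk}=\sum_hB_{kh}\,ad_h. \tag{17}
$$
Since $ad_h\le1$, we have $0\le W\le M$ entrywise. Primes denote quantities built from a second matrix $B'$ compatible with $\mathcal I$.

*Lemma 4 (Covariance Expansion):* There are a positive definite $\Sigma_0$, determined by $A_{\mathcal S}$ and $T$, and symmetric matrices $\Delta^{(h)}$, determined by $\mathcal I$, $T$, and $b_h$, with the following properties. Write $\Delta^{\mathcal J}=\sum_{h\in\mathcal J}\Delta^{(h)}$ for $\mathcal J\subseteq\mathcal H$, and $\Delta=\Delta^{\mathcal H}$. Then
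$$
\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}=I+\Delta+\Xi,\qquad\|\Xi\|_F\lesssim\sqrt T/N, \tag{18}
$$
$$
\|\Delta^{\mathcal J}\|\lesssim N^{-1/2},\qquad\|\Delta^{\mathcal J}\|_F^2\le CTa^4\sum_{h\in\mathcal J}u_h^2, \tag{19}
$$
$$
|\operatorname{tr}\Delta\Delta'|\le CTa^4\langle W,W'\rangle. \tag{20}
$$

*Proof:* By (T1), we have $a\lesssim N^{-1/2}$ and $\|u\|^2\le\sum_jd_j^2\lesssim N$, and the probed nodes have degrees $\lesssim1$. Both $B$ and the lower triangle of $G$ have row sums at most $\eta$ and column sums at most $\mu_{\mathcal G}$. The entries of $M$ are at most $\eta$ and sum to $\|u\|^2$. Therefore
$$
\|B\|^2,\ \|G\|^2\lesssim\sqrt N,\qquad\|M\|_F\lesssim\sqrt N,\qquad\|A_{\mathcal S}-\rho I\|\lesssim N^{-1/2}. \tag{21}
$$
Below, $\zeta_m$ stands for a bound of the form $C(m+1)^C\rho^m$.

*Step 1: matrix powers.* Splitting a walk at its first excursion into $\mathcal H$ gives
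$$
P_m=A_{\mathcal S}^m+a^2\sum_{i+j+l=m-2}A_{\mathcal S}^i\,BA_{\mathcal H}^jB^\top P_l. \tag{22}
$$
By (21), both $\|A_{\mathcal S}^m-\rho^mI\|$ and $\|P_m-\rho^mI\|$ are $\lesssim\zeta_mN^{-1/2}$.

Write $A_{\mathcal H}=Z+aG_{\mathcal H}$, where $Z$ is diagonal with entries $z_h=\rho-ad_h\in[0,\rho]$. The matrix $X_j=A_{\mathcal H}^j-Z^j$ is nonnegative. From $X_j=a\sum_{i+l=j-1}Z^iG_{\mathcal H}A_{\mathcal H}^l$, and since the column sums of $A_{\mathcal H}^l$ are at most $\rho^l$, we get $\|X_j\|_{\max}\le a\zeta_j$. Isolating the first and last factors $G_{\mathcal H}$ gives
$$
X_j=a\sum_{i+l=j-1}Z^iG_{\mathcal H}Z^l+a^2\sum_{i+p+l=j-2}Z^iG_{\mathcal H}A_{\mathcal H}^pG_{\mathcal H}Z^l .
$$
Using nonnegativity, (T4), and (21),
$$
u^\top X_ju\le\zeta_j\big(a\,u^\top G_{\mathcal H}u+a^2\|G\|^2\|u\|^2\big)\lesssim\zeta_j\sqrt N .
$$
The entries of $BX_jB^\top$ lie in $[0,\eta^2a\zeta_j]$ and sum to $u^\top X_ju$. Hence $\|BX_jB^\top\|_F\lesssim\zeta_j$. Also, $\|BZ^jB^\top\|_F\le\rho^j\|M\|_F$.

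In the sum in (22), first replace $A_{\mathcal H}^j$ by $Z^j$. Then replace $A_{\mathcal S}^i$ and $P_l$ by $\rho^iI$ and $\rho^lI$. The bounds above yield
$$
\Big\|P_m-A_{\mathcal S}^m-a^2\sum_h\psi_m(z_h)\,b_hb_h^\top\Big\|_F\lesssim\frac{\zeta_m}N,\qquad\psi_m(z)\triangleq\sum_{i+j+l=m-2}\rho^{i+l}z^j. \tag{23}
$$

*Step 2: the reference covariance.* Let $\Pi_m$ be the binary $T\times T$ matrix whose $(s,t)$ entry is 1 when $m-|s-t|$ is even and nonnegative. Then $\|\Pi_m\|\le m+1$ and $\|\Pi_m\|_F^2\le(m+1)T$. Expanding $R_m$ in powers of $A$ gives
$$
\Sigma=\sum_{m\ge0}\Pi_m\otimes P_m. \tag{24}
$$
Let $\Psi(z)=\sum_m\psi_m(z)\Pi_m$. On $[0,\rho]$, this function is bounded and Lipschitz in spectral norm, uniformly in $T$. Define
$$
\Sigma_0=\sum_m\Pi_m\otimes A_{\mathcal S}^m+a^2\Psi(\rho)\otimes\operatorname{diag}(B1_{\mathcal H}).
$$
This matrix is determined by $A_{\mathcal S}$ and $T$. Indeed, by (T3), $a$ is the largest off-diagonal entry of $A_{\mathcal S}$, and $aB1_{\mathcal H}=(\rho I-A_{\mathcal S})1_{\mathcal S}$. By (23) and (24),
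$$
\Sigma-\Sigma_0=a^2\sum_h\big[\Psi(z_h)\otimes b_hb_h^\top-\Psi(\rho)\otimes\operatorname{diag}(b_h)\big]+\Xi_0, \tag{25}
$$
with $\|\Xi_0\|_F\lesssim\sqrt T/N$.

*Step 3: whitening.* The matrix $\Gamma=\sum_m\rho^m\Pi_m$ is the covariance of a scalar autoregression, so its eigenvalues lie in $[(1+\rho)^{-2},(1-\rho)^{-2}]$. Put $\Theta(z)=\Gamma^{-1/2}\Psi(z)\Gamma^{-1/2}$ and
$$
\Delta^{(h)}=a^2\big[\Theta(z_h)\otimes b_hb_h^\top-\Theta(\rho)\otimes\operatorname{diag}(b_h)\big].
$$
Since $\|\Theta(z_h)-\Theta(\rho)\|\le Cad_h$, the $T\times T$ block of $\Delta$ indexed by nodes $(k,\ell)$ has spectral norm at most $Ca^2W_{k\ell}$. This gives (20).

Similarly, the blocks of $\Delta^{\mathcal J}$ have norms bounded by the entries of $Ca^2\sum_{h\in\mathcal J}b_hb_h^\top$. The last sum has spectral norm at most $\|B\|^2$ and squared Frobenius norm at most $\eta\sum_{h\in\mathcal J}u_h^2$. This gives (19).

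Finally, $\|\Sigma_0-\Gamma\otimes I\|\lesssim N^{-1/2}$. The inverse square root is Lipschitz in spectral norm on matrices bounded below by $cI$, so $\|\Sigma_0^{-1/2}-\Gamma^{-1/2}\otimes I\|\lesssim N^{-1/2}$. The main term of (25) has Frobenius norm $\lesssim\sqrt{T/N}$. Whitening it by $\Sigma_0$ instead of $\Gamma\otimes I$ therefore changes it by $\lesssim\sqrt T/N$, which proves (18). ■

*Lemma 5 (Overlap Moments):* Let $B,B'$ be independent draws from the law of $B$ given a typical $\mathcal I$. For all integers $p\ge1$,
$$
\|\langle W,W'\rangle\|_{L^p}\lesssim\min\{p^2,N\}. \tag{26}
$$

*Proof:* By (21), $\langle W,W'\rangle\lesssim N$ always, so we may assume $p\le\sqrt N$. Fix $B'$ and write
$$
\langle W,W'\rangle=\sum_h\sum_{k\ne\ell}W'_{k\ell}B_{kh}B_{\ell h}+\sum_{h,k}W'_{kk}\,ad_hB_{kh}.
$$
Discard the monomials that contain a zero cell of an exceptional row, and expand the $p$-th power into ordered $p$-tuples of monomials. By Lemmas 1 and 2 and (T3), the expectation of a product of cells is at most the product of the weights $w_h=Cu_h/N$ over its distinct cells $(k,h)$ in regular rows.

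Fix the earlier monomials of a tuple and sum over the last one. Call a cell *old* if it occurs earlier or is a nonzero cell of an exceptional row. There are $n_0\le2p+\eta\Lambda\lesssim p$ old cells, and only the other cells bring a new weight. The entries of $W'$ are at most $\eta$, and its row sums are at most $\eta\mu_{\mathcal G}$. The contributions are bounded as follows.

| Last monomial | Total contribution at most |
|---|---|
| Quadratic, no old cell | $\lVert u\rVert^2\sum_hw_h^2\lesssim1$ |
| Quadratic, one old cell | $2n_0\,\eta\mu_{\mathcal G}\max_hw_h\lesssim p$ |
| Quadratic, two old cells | $\eta n_0^2\lesssim p^2$ |
| Linear, cell not old | $(\operatorname{tr}W')\sum_had_hw_h\le C(a\sum_hd_h^2)^2/N\lesssim1$ |
| Linear, old cell | $\eta n_0\lesssim p$ |

The total is at most $(\log N)^Cp^2$, whatever the earlier monomials are. Repeating this $p$ times proves (26). ■

## APPENDIX C: AUXILIARY GAUSSIAN RESULTS

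Let $Q=\mathcal N(0,I)$. Gaussian hypercontractivity [20, Th. 5.10] states that a polynomial $g$ of degree at most $d$ satisfies
$$
\|g\|_{L^p(Q)}\le(p-1)^{d/2}\|g\|_{L^2(Q)},\qquad p\ge2. \tag{27}
$$
For a symmetric $\Delta$ with $\|\Delta\|\le1/2$, let $\mathsf L_\Delta$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $Q$. This function is even, so it has only even Hermite components. Let $\mathsf L_{\Delta,m}$ be the component of degree $2m$, and put
$$
\gamma_m=\mathbb E_Q[\mathsf L_{\Delta,m}\mathsf L_{\Delta',m}],\qquad\tau_r=\operatorname{tr}\big[(\Delta\Delta')^r\big].
$$

*Lemma 6 (Products of Likelihood Ratios):* For $0\le z\le1$,
$$
\sum_{m\ge0}\gamma_mz^m=\mathbb E_Q[\mathsf L_{z\Delta}\mathsf L_{\Delta'}]=\exp\Big(\sum_{r\ge1}\frac{\tau_rz^r}{2r}\Big). \tag{28}
$$
If $|\tau_r|\le\kappa_0^r$ for all $r\ge2$, then $|\gamma_m|\le(|\tau_1|+\kappa_0)^m$. Moreover, if $\|\Delta\|,\|\Xi\|\le1/4$, then
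$$
1+\chi^2\big(\mathcal N(0,I+\Delta+\Xi)\,\big\|\,\mathcal N(0,I+\Delta)\big)\le e^{4\|\Xi\|_F^2}. \tag{29}
$$

*Proof:* The Ornstein-Uhlenbeck operator with correlation $\sqrt z$ maps $\mathsf L_\Delta$ to $\mathsf L_{z\Delta}$ and multiplies the component of degree $2m$ by $z^m$. This gives the first equality in (28). The Gaussian integral in the middle equals $\det(I-z\Delta\Delta')^{-1/2}$, which gives the second.

The series (28) is dominated coefficientwise by $e^{|\tau_1|z}/(1-\kappa_0z)$, and the bound on $\gamma_m$ follows.

For (29), let $\tilde\Xi=(I+\Delta)^{-1/2}\Xi(I+\Delta)^{-1/2}$. Then $\|\tilde\Xi\|\le1/2$ and $\|\tilde\Xi\|_F\le2\|\Xi\|_F$. The left side of (29) equals $\det(I-\tilde\Xi^2)^{-1/2}\le\exp\|\tilde\Xi\|_F^2$. ■

*Lemma 7 (Stability of Polynomial Risk):* Let $(\Delta,\theta)$ take finitely many values, with $\|\Delta\|\le1/2$ and $\theta$ real, and let $(\Delta',\theta')$ be an independent copy. Let $V\sim\mathcal N(0,I+\Delta)$ given $(\Delta,\theta)$, and let $V_0\sim Q$ be independent of $\theta$. Suppose that $\mathbb E\gamma_m^2\le\kappa^{4m}$ for $1\le m\le D$, where $D\ge1$ and $D\kappa\le1/2$. Then every polynomial $f$ of degree at most $D$ satisfies
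$$
\big|\mathbb E(f(V)-\theta)^2-\mathbb E(f(V_0)-\theta)^2\big|\le CD\kappa\,\mathbb E(f(V_0)-\theta)^2. \tag{30}
$$

*Proof:* All norms in this proof are taken under $Q$. Subtracting a constant from both $f$ and $\theta$, assume $\mathbb E\theta=0$. Then $\mathbb E(f(V_0)-\theta)^2=\|f\|_2^2+\mathbb E\theta^2$.

Let $g_m$ be the average of $\mathsf L_{\Delta,m}$ over $\Delta$, so that $\|g_m\|_2^2=\mathbb E\gamma_m\le\kappa^{2m}$. Since $f^2$ has degree at most $2D$, Hölder's inequality and (27) give
$$
\big|\mathbb Ef(V)^2-\|f\|_2^2\big|\le\sum_{m=1}^D\|f\|_{2+2/D}^2\,\|g_m\|_{D+1}\le e^2\|f\|_2^2\sum_{m=1}^D(D\kappa)^m .
$$
Next, the average of $\theta\,\mathsf L_{\Delta,m}$ has squared norm $\mathbb E[\theta\theta'\gamma_m]\le\kappa^{2m}\mathbb E\theta^2$, by Cauchy-Schwarz. Hence
$$
|\mathbb E\,\theta f(V)|\le\|f\|_2\sqrt{\mathbb E\theta^2}\,\sum_{m=1}^D\kappa^m.
$$
Expanding the square proves (30). ■

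We record what Appendix B gives for the traces $\tau_r$. By (19), there is a deterministic $\nu\lesssim N^{-1/2}$ such that $\|\Delta\|\le\nu$ and $\|\Delta\|_F\le\nu\sqrt T$. Together with (20) and (26), this yields, for independent $B,B'$ given a typical $\mathcal I$,
$$
\|\tau_1\|_{L^p}\lesssim\frac T{N^2}\min\{p^2,N\},\qquad|\tau_r|\le T\nu^{2r}\le(\sqrt T\nu^2)^r\quad(r\ge2). \tag{31}
$$

## APPENDIX D: PROOF OF THEOREM 1

*Lemma 8 (Sample Errors):* Given the graph, let $X$ be a fixed matrix, $m\in\{1,2\}$, $T\ge8$, and $1\le z\le T$. Then $\langle X,\widehat P_m-P_m\rangle$ has mean zero and variance at most $C\|X\|_F^2/T$. Its absolute value exceeds $C\|X\|_F\sqrt{z/T}$ with probability at most $2e^{-z}$.

*Proof:* Each $\langle X,\widehat R_j\rangle$ is a quadratic form in $Y$. Its matrix is $(T-j)^{-1}$ times the Kronecker product of a shift matrix and $X$. By (24), $\|\Sigma\|\le(1-\rho)^{-2}$. The variable is therefore $g^\top Fg-\operatorname{tr}F$, where $g$ is standard Gaussian and $F$ is symmetric, with $\|F\|_F\le C\|X\|_F/\sqrt T$ and $\|F\|\le C\|X\|_F/T$. Its variance is $2\|F\|_F^2$. By the Hanson-Wright inequality [21], its absolute value exceeds $C(\|F\|_F\sqrt z+\|F\|z)$ with probability at most $2e^{-z}$. ■

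*Part i).* By Lemma 8 and a union bound, w.h.p. $\|\widehat P_1-A_{\mathcal S}\|_{\max}\le C(\omega_NN)^{-1/2}$. By (6), this is $o(a)$ in probability. The probed subgraph has an edge by (T3), so the declared edges are correct w.h.p.

In that case $\tilde a=\langle G_{\mathcal S},\widehat P_1\rangle/\|G_{\mathcal S}\|_F^2$. Lemma 8 and (T3) give $|\tilde a-a|\le C\sqrt{\log N/(TN)}=o(1/N)$ w.h.p. By (6), $|1/\tilde a-1/a|\to0$ in probability, so the first rounding returns $1+\mu_{\mathcal G}$. The entrywise bound then shows that the second rounding returns every probed degree.

*Part ii).* Fix a typical $\mathcal I$. Since $\min\{p^2,N\}\le p\sqrt N$, (31) gives $\|\tau_1\|_{L^p}\le pN^{-\varepsilon/2}$ for all $p$. Therefore
$$
\mathbb Ee^{|\tau_1|}\le1+\sum_{p\ge1}(eN^{-\varepsilon/2})^p=1+o(1).
$$
Also, $\sum_{r\ge2}|\tau_r|\le2T\nu^4=o(1)$. For any graph property with $|\vartheta|\le1$, (28) now gives
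$$
\big\|\mathbb E[\vartheta(\mathsf L_\Delta-1)\mid\mathcal I]\big\|_{L^2(Q)}^2=\mathbb E\big[\vartheta\vartheta'\big(\mathbb E_Q[\mathsf L_\Delta\mathsf L_{\Delta'}]-1\big)\,\big|\,\mathcal I\big]=o(1). \tag{32}
$$
By (18) and (29), the law of $\Sigma_0^{-1/2}Y$ given the graph is within $o(1)$ of $\mathcal N(0,I+\Delta)$ in total variation. Combining this with (32), for every function $\varphi$ with $|\varphi|\le1$,
$$
\mathbb E[\vartheta\,\varphi(Y,A_{\mathcal S})\mid\mathcal I]=\mathbb E[\vartheta\mid\mathcal I]\,\bar\varphi(A_{\mathcal S})+o(1). \tag{33}
$$
Here $\bar\varphi(A_{\mathcal S})$ is the mean of $\varphi(\cdot,A_{\mathcal S})$ under $\mathcal N(0,\Sigma_0)$. We set it to zero for values of $A_{\mathcal S}$ that arise from no typical $\mathcal I$. The error in (33) is uniform in $\vartheta$, $\varphi$, and $\mathcal I$.

Take $\vartheta=\theta-\mathbb E[\theta\mid A_{\mathcal S}]$, and let $\varphi$ be the sign of $\mathbb E[\vartheta\mid Y,A_{\mathcal S}]$. Average (33) over $\mathcal I$, using Lemma 3. The left side becomes the expectation in (9). The right side becomes $\mathbb E[\vartheta\bar\varphi(A_{\mathcal S})]+o(1)=o(1)$.

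*Part iii).* Let $g(A_{\mathcal S})=\mathbb E[\theta\mid A_{\mathcal S}]$, extended by zero to other arguments. By i) and ii), $\mathbb E\big|\mathbb E[\theta\mid Y,A_{\mathcal S}]-g(\widehat A_{\mathcal S})\big|\to0$, uniformly in $\theta$. Since $g(\widehat A_{\mathcal S})$ is a function of $Y$, Jensen's inequality gives the same for $\mathbb E[\theta\mid Y]$. Part i) lets us replace $\widehat A_{\mathcal S}$ by $A_{\mathcal S}$ again. ■

## APPENDIX E: PROOF OF THEOREM 2

Fix a typical $\mathcal I$ and let $D=\lfloor N^{\varepsilon/5}\rfloor$. Linear changes of variables preserve degrees, so we may work with $\Sigma_0^{-1/2}Y$. We apply Lemma 7 twice.

First fix $B$, which makes $\theta$ constant, and whiten by $I+\Delta$. The true covariance becomes $I+\tilde\Xi$, with $\|\tilde\Xi\|_F\lesssim N^{-\varepsilon/2}$ by (18). For this deterministic perturbation, $|\tau_r|\le\|\tilde\Xi\|_F^{2r}$ for all $r$. By Lemma 6, we can apply Lemma 7 with $\kappa=\sqrt2\|\tilde\Xi\|_F$, and $D\kappa\to0$. Dropping $\Xi$ from (18) thus changes the risk by a factor $1+o(1)$, uniformly in $B$.

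Now let $B$ be random. For $m\le D$, Lemma 6 and (31) give
$$
\|\gamma_m\|_{L^2}\le\big(\|\tau_1\|_{L^{2D}}+\sqrt T\nu^2\big)^m\triangleq\kappa^{2m},\qquad\kappa^2\lesssim D^2N^{-\varepsilon}+N^{-\varepsilon/2}.
$$
Then $D^2\kappa^2\lesssim N^{-\varepsilon/10}$, so dropping $\Delta$ also changes the risk by a factor $1+o(1)$. We conclude that
$$
\mathbb E[(f(Y)-\theta)^2\mid\mathcal I]=(1+o(1))\,\mathbb E[(f(Y_0)-\theta)^2\mid\mathcal I], \tag{34}
$$
where, given $\mathcal I$, the vector $Y_0\sim\mathcal N(0,\Sigma_0)$ is independent of $B$.

By Jensen's inequality, the last expectation is at least $\mathbb E[(\bar f-\theta)^2\mid\mathcal I]$, where $\bar f=\mathbb E[f(Y_0)\mid\mathcal I]$. This proves (11).

In case i), $\bar f$ is a function of $A_{\mathcal S}$ alone, which we extend by zero where it is undefined. Clipping it to $[0,1]$ does not increase its error. After clipping, the atypical values of $\mathcal I$ contribute $o(1)$ to its risk. Since every function of $A_{\mathcal S}$ has risk at least $\mathbb E\operatorname{Var}(\theta\mid A_{\mathcal S})$, we obtain (10). ■

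## APPENDIX F: PROOF OF THEOREM 3

Since $q\le N$, Theorem 1 i) applies. It therefore suffices to analyze $\widehat M$ computed with the true $a$ and $A_{\mathcal S}$. Condition on a graph satisfying (8).

*Choice of seeds.* Each audience $\mathcal U_h$ of size at least $K$ contains a $q$-subset $\mathcal V_h$ such that
$$
|\mathcal V_h\cap\mathcal U_j|\le q/(4\eta)\quad\text{for all }j\ne h. \tag{35}
$$
If $q\ge4\eta\Lambda$, any $q$-subset works. Otherwise, choose members greedily so that no two share a latent neighbor other than $h$. Each choice excludes at most $\eta\Lambda$ members, and $4\eta^2\Lambda^2<K$. Fix these seeds as functions of the graph.

*Noise bounds.* Let $E=\widehat M-M$ and $\sigma=Ca^{-2}\sqrt{\log N/T}$. By (6) and (12), $\sigma/\sqrt q\to0$ in probability. We may thus restrict to graphs for which $\sigma/\sqrt q$ is below a deterministic vanishing sequence. W.h.p.,
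$$
\|E1_{\mathcal V}\|_{\max}\le\sigma\sqrt{|\mathcal V|} \tag{36}
$$
for all audiences and all chosen seeds $\mathcal V$, and
$$
|v^\top Ew|\le\sigma s^{3/2} \tag{37}
$$
for all $s\le N$ and all $v,w\in\{0,\pm1\}^{\mathcal S}$ with at most $s$ nonzero entries each. Both follow from Lemma 8 and union bounds. For (36), take $z=4\log N$. For (37), take $z=4s\log N\le T$ and note that there are at most $(2N+1)^{2s}$ pairs.

*Every large audience is output.* For any set $\mathcal V$,
$$
[M1_{\mathcal V}]_k=\sum_{j:\,k\in\mathcal U_j}|\mathcal V\cap\mathcal U_j|, \tag{38}
$$
and the sum has at most $\eta$ terms. By (35), $[M1_{\mathcal V_h}]_k$ is at least $q$ on $\mathcal U_h$ and at most $q/4$ elsewhere. By (36), the seed $\mathcal V_h$ produces the candidate $\mathcal U_h$. This candidate passes (4), because its deviation is at most $\eta\Lambda+\sigma\sqrt{u_h}=o(u_h)$.

*Nothing else is output.* Let $\mathcal V$ be any set satisfying (4). Put $s=|\mathcal V|$, $\delta_0=1/(10\eta)$, and $n_j=|\mathcal V\cap\mathcal U_j|$, and let $h$ maximize $n_j$. By (4) and (37),
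$$
\sum_jn_j^2=1_{\mathcal V}^\top M1_{\mathcal V}\ge(1-\delta_0-o(1))s^2 .
$$
Since $\sum_jn_j\le\eta s$, at most $\eta\Lambda$ indices have $n_j\ge s/\Lambda$. By (8) and Bonferroni's inequality, these $n_j$ sum to at most $s+\eta^2\Lambda^3$. Hence
$$
\sum_jn_j^2\le n_h(s+\eta^2\Lambda^3)+\eta s^2/\Lambda .
$$
It follows that $n_h\ge(1-\delta_0-o(1))s$. For $j\ne h$, we then have $n_j\le s-n_h+\Lambda\le(\delta_0+o(1))s$.

By (38), $[M1_{\mathcal V}]_k$ is at least $(0.9-o(1))s$ on $\mathcal U_h$ and at most $(0.1+o(1))s$ elsewhere. Comparing with (4),
$$
[E1_{\mathcal V}]_k\ge s/2\ \text{ on }\mathcal V\setminus\mathcal U_h,\qquad[E1_{\mathcal V}]_k\le-s/2\ \text{ on }\mathcal U_h\setminus\mathcal V. \tag{39}
$$
If $\mathcal U_h\setminus\mathcal V$ had at least $s$ elements, summing (39) over $s$ of them would contradict (37). Thus $u_h\le2s$, and $v=1_{\mathcal V}-1_{\mathcal U_h}$ has $t\le2s$ nonzero entries. By (39), (36), and (37),
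$$
ts/2\le v^\top E1_{\mathcal V}=v^\top E1_{\mathcal U_h}+v^\top Ev\le3\sigma t\sqrt s .
$$
Since $\sigma=o(\sqrt s)$, this forces $t=0$, that is, $\mathcal V=\mathcal U_h$. ■

## APPENDIX G: PROOF OF THEOREM 4

By Lemma 3 and (6), we may fix a typical $\mathcal I$ with $a^4N^2\le\sqrt{\omega_N}$. By (13) and (18), $\|\Xi\|_F\lesssim N^{-\beta/2}$. By (29), we may then replace the law of the whitened data given $B$ by $\mathcal N(0,I+\Delta)$. This changes the probability of any event by $o(1)$, and we do it once, before taking any union bound.

Fix $h$ with $N^\beta\le s\triangleq u_h\le K$. Let $\mathcal E_h$ be the event that some listed set violates (14) for this $h$.

*Decoy columns.* Disclosing all the other columns of $B$ would reveal $b_h$ through the row sums. We therefore keep some additional columns hidden. The nodes in $(n/2,n]$ have degrees $\lesssim1$, so $h$ is not among them. Since $s^{3/2}=o(N)$, by (T3) we can choose a set $\mathcal D\subseteq(n/2,n]$, depending only on $\mathcal I$ and $h$, that receives between $s^{3/2}$ and $2s^{3/2}$ free slots.

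Let $\mathcal J=\mathcal D\cup\{h\}$, and condition on the columns of $B$ outside $\mathcal J$. The regular rows of the remaining columns are still uniform given their margins. By Lemma 2, any $r\le s$ given regular nodes all belong to $\mathcal U_h$ with probability at most
$$
(2\eta/\sqrt s)^r. \tag{40}
$$

*Success without information.* Consider the reference experiment in which the whitened data have law $\mathcal N(0,I+\Delta^{\mathcal H\setminus\mathcal J})$, independently of the columns in $\mathcal J$. There, the list is independent of $\mathcal U_h$.

A set violating (14) has at most $s/\delta$ elements. It contains at least $\delta s-\Lambda\ge\lceil\delta s/2\rceil$ regular members of $\mathcal U_h$. By (40),
$$
\mathbb P_{\rm ref}[\mathcal E_h]\le N\,2^{s/\delta}(2\eta/\sqrt s)^{\delta s/2}\le N^{-\beta\delta s/5}. \tag{41}
$$

*Change of measure.* We have $\sum_{j\in\mathcal D}u_j^2\lesssim s^{3/2}$, and so $\sum_{j\in\mathcal J}u_j^2\le2s^2$. By (19) and (13),
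$$
\|\Delta^{\mathcal J}\|_F^2\le CTa^4s^2\le\frac{Cs\log N}{\sqrt{\omega_N}} .
$$
Apply Cauchy-Schwarz on the joint space of the hidden columns and the data. By (29) and (41),
$$
\mathbb P[\mathcal E_h]\le\Big(N^{Cs/\sqrt{\omega_N}}\;\mathbb P_{\rm ref}[\mathcal E_h]\Big)^{1/2}\le N^{-\beta\delta s/11}.
$$
This bound does not depend on the disclosed columns. Since $s\ge N^\beta$, its sum over the at most $N$ choices of $h$ tends to zero. ■
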